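\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\wt}[1]{\widetilde{#1}}

\title{Sharp rates of convergence in relative entropy \\ for sample maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

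\begin{abstract} \noindent
We find the order of the relative entropy from a standardized sample maximum to the Gumbel distribution, with no smoothness assumption. Consider any density in the Gumbel domain of attraction whose lower tail has an exponential moment and whose upper tail is not exactly Gumbel. With the best norming, the relative entropy lies asymptotically between $1$ and $1.638\ldots$ times the deficit in a known inequality between the entropy and the cumulative entropy of the maximum. Both constants are optimal. We deduce a necessary and sufficient condition for each logarithmic or polynomial rate, and the exact leading constant under a second-order von Mises condition. There are analogous bounds and rate criteria for Fr\'echet and Weibull limits, for variables on the corresponding half-line normalized by scaling.
\end{abstract}

\section{Introduction and notation}

For sums of i.i.d.\ random variables with finite variance, Barron \cite{barron} showed that the relative entropy to the Gaussian tends to zero as soon as it is ever finite, and rates are known under further hypotheses (see for example \cite{johnsonbarron}). The corresponding theory for maxima is less complete.

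Let $X, X_1, X_2, \ldots$ be i.i.d.\ with distribution function $F$ and density $f$. Write $M_n = \max(X_1,\ldots,X_n)$ and $N_n = (M_n-b_n)/a_n$, and let $Y$ be standard Gumbel. Johnson's main theorem \cite{johnson} gives $D(N_n \| Y) \to 0$ when $F$ has a von Mises representation whose auxiliary function is asymptotic to a power and to the reciprocal of the hazard function, subject to a condition on the lower tail (on which see Remark \ref{rem:tail}). It gives no rate. That paper ends by asking for the optimal rate, and for a treatment of the Fr\'echet and Weibull limits.

In this paper we replace convergence by a two-sided estimate. We compare
\begin{equation} \label{eq:defs}
\Delta_n := \inf_{a>0,\, b \in \re} D\left( \frac{M_n-b}{a} \,\Big\|\, Y \right)
\qquad \mbox{and} \qquad
J_n := \log A_n - H(M_n) + 1 + \gamma,
\end{equation}
where $A_n = -\int F^n \log F^n \, dx$ is the cumulative entropy of $M_n$, $H$ is differential entropy and $\gamma$ is the Euler--Mascheroni constant. No norming constants appear in $J_n$. Our main result, Theorem \ref{thm:main}, states that
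\begin{equation} \label{eq:headline}
J_n \leq \Delta_n \leq (\kappa + o(1)) J_n, \qquad \kappa = 1.638\ldots,
\end{equation}
and that neither constant can be improved. It also gives the order of $D(N_n \| Y)$ for every norming under which $N_n \to Y$ in distribution. There are three hypotheses: $F$ is in the Gumbel domain of attraction, its lower tail has an exponential moment, and its upper tail is not exactly Gumbel. The first two are necessary for $\Delta_n \to 0$. If the third fails, then $\Delta_n$ is either always infinite or exponentially small.

Section \ref{sec:entropy} splits the relative entropy into two non-negative terms, and Section \ref{sec:tails} bounds the tails of the second term by the first. In Section \ref{sec:main} this reduces \eqref{eq:headline} to an eigenvalue problem for Laguerre polynomials. Section \ref{sec:rates} characterizes the densities that achieve a given logarithmic or polynomial rate (Theorem \ref{thm:rates}), and finds the exact constant under a second-order von Mises condition (Theorem \ref{thm:constant}). It also treats Fr\'echet and Weibull limits under normalization by scaling (Corollary \ref{cor:other}).

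Besides \cite{johnson}, the closest earlier work is as follows. Ravi and Saeb \cite{ravi} treat convergence in relative entropy to all three limits for non-increasing densities, and Saeb \cite{saeb} studies rates for R\'enyi entropy. Lei, Ma and Tian \cite{lei} give asymptotics of $D(N_n\|Y)$ for Gaussian $X$ and particular normings. Padoan and Rizzelli \cite{padoan} give upper bounds on relative entropy for threshold excesses under a second-order von Mises condition. For total variation, exact rates under such a condition are due to de Haan and Resnick \cite{dehaan}, whose quantile parametrization we use, and converse theorems to Falk and Marohn \cite{falk}. The inequality $J_n \geq 0$ is that of Rao, Chen, Vemuri and Wang \cite{rao}, in the form given by Di Crescenzo and Longobardi \cite{dicrescenzo}. We know of no earlier result showing that its deficit controls the relative entropy of maxima.

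Throughout, $t$ stands for $\log n$, and $C$ is an absolute constant which may change from line to line. We write $\Lambda(y) = \exp(-e^{-y})$ and $\lambda = \Lambda'$, so that $\lambda' = (e^{-y}-1)\lambda$ and $H(Y) = 1+\gamma$. We also use the probability measure $\mu(dy) = e^{-y}\lambda(y)\,dy$, whose distribution function is $m(y) = (1+e^{-y})\Lambda(y)$. The substitution $x = e^{-y}$ turns $\lambda(y)\,dy$ into $e^{-x}dx$ and $\mu$ into $xe^{-x}dx$. A norming $(a_n,b_n)$ is called \emph{admissible} if $N_n \to Y$ in distribution.

\begin{definition}
For a random variable $Z$ with distribution function $F_Z$ and density $f_Z$, let
$$ V_Z(y) := \inf\{ x : F_Z(x) \geq \Lambda(y) \}, \qquad y \in \re.$$
We write $V = V_X$, and define
\begin{equation} \label{eq:j}
\ell(\tau) := V(\tau+1) - V(\tau), \qquad j(\tau) := \log \ell(\tau) - \int_\tau^{\tau+1} \log V'(y)\,dy \in [0,\infty].
\end{equation}
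\end{definition}

The function $V_Z$ is strictly increasing and left-continuous, and $V_Z(Y)$ has the law of $Z$. Its Stieltjes measure $dV_Z$ may have a singular part, since $f_Z$ may vanish. Because $Z$ has a density, the chain rule applies to $F_Z(V_Z(y)) = \Lambda(y)$ at almost every $y$, and gives
\begin{equation} \label{eq:chain}
f_Z(V_Z(y)) \, V_Z'(y) = \lambda(y).
\end{equation}
In particular $V_Z' > 0$ almost everywhere. In terms of the max-score $\Theta_Z = \log(f_Z/F_Z)$ of \cite{johnson}, \eqref{eq:chain} reads $\Theta_Z(V_Z(y)) = -y - \log V_Z'(y)$. A Gumbel variable has affine $V$ and $j \equiv 0$, and in general $j$ measures the local departure from this case. Taking maxima simply translates $V$:

\begin{lemma} \label{lem:shift}
We have $V_{N_n}(y) = (V(t+y) - b_n)/a_n$. The norming is admissible if and only if $V_{N_n}(y) \to y$ for every $y$, and the convergence is then locally uniform.
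\end{lemma}
\begin{proof}
The formula follows from $\Lambda(y)^{1/n} = \Lambda(t+y)$. Convergence in distribution to $Y$ is equivalent to convergence of quantile functions \cite[Proposition 0.1]{resnick}, and monotone functions with a continuous pointwise limit converge locally uniformly.
\end{proof}

\section{Cumulative entropy and relative entropy} \label{sec:entropy}

We use the non-negative functions $\varphi(z) = z-1-\log z$ and $\chi(u) = e^{-u}-1+u = \varphi(e^{-u})$, and the elementary bounds
\begin{equation} \label{eq:elem}
\begin{aligned}
(z-1)^2 &\leq 4\varphi(z) \quad (0<z \leq 2), &\qquad z-1 &\leq 4 \varphi(z) \quad (z \geq 2), \\
z &\leq 2\varphi(z)+2 \quad (z>0), & \chi(u) &\leq \tfrac12 u^2 e^{|u|} \quad (u \in \re).
\end{aligned}
\end{equation}

\begin{definition}
For $Z$ with a density, let $A(Z) = -\int F_Z \log F_Z \, dx$ and
$$J(Z) = \log A(Z) - H(Z) + 1 + \gamma,$$
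with $J(Z) = \infty$ if $A(Z) = \infty$. For $T = V_Z$, let $\sigma_T$ be the singular part of $dT$, and set
$$ \Phi_T(dy) := \varphi(T'(y))\,dy + \sigma_T(dy), \qquad \EE(T) := \int \lambda \, d\Phi_T .$$
\end{definition}

Thus $A_n = A(M_n)$ and $J_n = J(M_n)$, and $J$ is unchanged by increasing affine maps. Directly from the definitions, for every $a>0$,
\begin{equation} \label{eq:local}
\Phi_{V/a}\big([\tau,\tau+1)\big) = j(\tau) + \varphi(\ell(\tau)/a).
\end{equation}

\begin{lemma} \label{lem:AH}
With $T = V_Z$, the following hold in $[0,\infty]$:
\begin{align}
A(Z) &= \int \lambda \, dT = \int (T(y)-T(0))(1-e^{-y})\lambda(y)\,dy, \label{eq:A} \\
\EE(T) &= J(Z) + \varphi(A(Z)). \label{eq:EJ}
\end{align}
\end{lemma}
\begin{proof}
The measure $dT$ is the image of Lebesgue measure on $\{0<F_Z<1\}$ under $W = \Lambda^{-1}\circ F_Z$, and $-F_Z\log F_Z = \lambda(W)$. This gives the first equality in \eqref{eq:A}. The second follows from Tonelli's theorem, since $(1-e^{-y})\lambda = -\lambda'$ has the same sign as $T(y)-T(0)$.

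Suppose $A(Z)<\infty$. Then $\int \lambda \log^+ T' < \infty$, and \eqref{eq:chain} gives $H(Z) = 1+\gamma+\int \lambda \log T'$. Hence both sides of \eqref{eq:EJ} equal $A(Z) - 1 - \int\lambda\log T'$. If $A(Z) = \infty$ then $\EE(T) = \infty$, because $dT \leq 2\,d\Phi_T + 2\,dy$ by \eqref{eq:elem}.
\end{proof}

The next identity is the Gumbel case of a computation from mass transport, due to Talagrand \cite{talagrand} and Cordero-Erausquin \cite{cordero}. We prove it because we need it without regularity assumptions.

\begin{proposition} \label{prop:identity}
Let $Z$ have a density, and write $T = V_Z$ and $u(y) = T(y)-y$. Then, in $[0,\infty]$,
\begin{equation} \label{eq:identity}
D(Z\|Y) = \EE(T) + \int \chi(u)\,d\mu .
\end{equation}
If $D(Z\|Y)<\infty$ then $\ep e^{-Z} < \infty$.
\end{proposition}
\begin{proof}
Suppose $D(Z\|Y)<\infty$. The entropy inequality $\ep g(Z) \leq D(Z\|Y) + \log \ep e^{g(Y)}$, with $g(x) = e^{-x}/2$ and with $g(x) = x^+/2$, shows that $\ep e^{-Z}$ and $\ep Z^+$ are finite. The last integral in \eqref{eq:A} is then finite, using Cauchy--Schwarz on $y<0$. So if $A(Z) = \infty$, both sides of \eqref{eq:identity} are infinite.

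Now let $A(Z)<\infty$. By \eqref{eq:chain},
$$ \log \frac{f_Z(T(y))}{\lambda(T(y))} = -\log T'(y) + (1-e^{-y})u(y) + e^{-y}\chi(u(y)).$$
Integrate against $\lambda$. The negative part of the first term is integrable, and by \eqref{eq:A} the second term is integrable with integral $A(Z)-1$. These two terms together give $\EE(T)$.
\end{proof}

\begin{corollary} \label{cor:lower}
For every $n$ we have $J_n \leq \Delta_n$. If $\Delta_{n_0}<\infty$ for some $n_0$, then $\ep e^{-\theta X} < \infty$ for some $\theta>0$.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:EJ} and \eqref{eq:identity}. For the second, $\ep e^{-M_{n_0}/a} < \infty$ for some $a>0$, so Markov's inequality gives $F(x)^{n_0} = O(e^{x/a})$ as $x \to -\infty$.
\end{proof}

\begin{remark} \label{rem:tail}
Take $F(x) = \frac12 e^{-\sqrt{|x|}}$ for $x<0$ and $F(x) = 1-\frac12 e^{-x}$ for $x \geq 0$. All moments of $X$ are finite and $J_n<\infty$, but Corollary \ref{cor:lower} shows that $\Delta_n = \infty$ for every $n$. So $J$ does not control relative entropy in general. The example also shows that the assumption in \cite{johnson} that the lower tail has all polynomial moments needs to be strengthened.
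\end{remark}

\section{Tails of the standardized maximum} \label{sec:tails}

To reverse the inequality $J_n \leq \Delta_n$ we must bound the second term of \eqref{eq:identity} by the first. The difficulty is that $\chi$ grows exponentially, whereas $\varphi$ grows only linearly. We work under the following hypotheses.

\begin{condition} \label{cond}
\mbox{ }
\begin{enumerate}
\item \label{it:doa} There is an admissible norming.
\item \label{it:exp} $\ep e^{-\theta X} < \infty$ for some $\theta>0$.
\item \label{it:non} $F$ does not agree with any Gumbel distribution function $\Lambda((x-b)/a)$ on a half-line $[x_1,\infty)$.
\end{enumerate}
\end{condition}

The first two are necessary for $\Delta_n \to 0$, by Pinsker's inequality and Corollary \ref{cor:lower}. We begin with some standard consequences of the first.

\begin{lemma} \label{lem:doa}
Condition \ref{cond}.\ref{it:doa} holds if and only if, for every $y$,
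\begin{equation} \label{eq:pi}
\frac{V(\tau+y)-V(\tau)}{\ell(\tau)} \to y \qquad \mbox{as } \tau \to \infty.
\end{equation}
In that case:
\begin{enumerate}
\item A norming is admissible if and only if $a_n/\ell(t) \to 1$ and $(b_n - V(t))/a_n \to 0$. Both $a_n$ and $1+|b_n|$ are then $n^{o(1)}$.
\item For each $\delta>0$ there is $t_0$ such that, whenever $t_0 \leq \tau-h \leq \tau$,
\begin{equation} \label{eq:incr}
V(\tau+) - V(\tau) \leq \delta \ell(\tau), \qquad V(\tau) - V(\tau-h) \leq \big(\delta + 8(e^h-1)\big)\ell(\tau).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Given an admissible norming, take $n = \lfloor e^\tau \rfloor$. Lemma \ref{lem:shift} gives $V(\tau+y)-V(\tau) = a_n(y+o(1))$ locally uniformly, so \eqref{eq:pi} holds locally uniformly. The converse, and the description of admissible normings, follow from the same lemma. In particular $\ell(\tau+y)/\ell(\tau) \to 1$ locally uniformly. Hence $\log \ell(\tau) = o(\tau)$, and summing increments gives $\log(1+|V(\tau)|) = o(\tau)$.

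Local uniformity in \eqref{eq:pi} gives the first bound in \eqref{eq:incr}, and the second for $h \leq 1$. We may also assume that $\ell(\tau-1) \leq 2\ell(\tau)$ for $\tau \geq t_0$. For $h>1$ this gives
$$V(\tau)-V(\tau-h) \leq \sum_{i=1}^{\lceil h \rceil} \ell(\tau-i) \leq 4 \cdot 2^h \ell(\tau) \leq 8(e^h-1)\ell(\tau). \qedhere$$
\end{proof}

From now on we write $T_n = V_{N_n}$ and $u_n(y) = T_n(y)-y$. The range $y \leq t_0 - t$ corresponds to $M_n$ staying below a fixed level, and we next show that it contributes very little.

\begin{lemma} \label{lem:far}
Assume Conditions \ref{cond}.\ref{it:doa} and \ref{cond}.\ref{it:exp}, take an admissible norming, and fix $t_0$. There is $c>0$ such that:
\begin{enumerate}
\item \label{it:farR} $\int_{y \leq t_0-t} \chi(u_n)\,d\mu \leq e^{-cn}$ for large $n$.
\item \label{it:farE} If $J_{n_0}<\infty$ for some $n_0$, then $\int_{y \leq t_0-t} \lambda \, d\Phi_{T_n} \leq e^{-cn}$ for large $n$.
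\end{enumerate}
Moreover:
\begin{enumerate}
\setcounter{enumi}{2}
\item \label{it:An} $A_n/a_n \to 1$.
\item \label{it:subexp} If Condition \ref{cond}.\ref{it:non} holds, then $e^{c'n}J_n \to \infty$ for every $c'>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part \ref{it:farR}. Markov's inequality gives $\Lambda(\tau) = F(V(\tau)) \leq e^{\theta V(\tau)}\, \ep e^{-\theta X}$, so there is $K_0$ with $|V(\tau)| \leq K_0 e^{-\tau}$ for $\tau \leq t_0$. If $y \leq t_0 - t$ then $x = e^{-y} \geq ne^{-t_0}$, and so for large $n$
\begin{equation} \label{eq:farbound}
|u_n(y)| \leq \log x + \frac{K_0 + |b_n|e^{t_0}}{n a_n}\,x \leq \frac{x}{2}.
\end{equation}
Since $\chi(u) \leq e^{|u|}$, the integral is at most $\int_{ne^{-t_0}}^\infty x e^{-x/2}dx$.

Part \ref{it:farE}. The integral equals $\int_{\tau \leq t_0} \lambda(\tau-t)\,\Phi_{V/a_n}(d\tau)$. By \eqref{eq:elem},
$$\Phi_{V/a}(d\tau) \leq (1+2/a)\,\Phi_V(d\tau) + (2/a + |\log a|)\,d\tau .$$
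For $\tau \leq t_0$ and $n \geq n_0$ we have $\lambda(\tau-t) \leq n \exp(-(n-n_0)e^{-t_0})\,\lambda(\tau - \log n_0)$. The claim follows, since $a_n = n^{o(1)}$ and $\int \lambda(\tau-\log n_0)\,\Phi_V(d\tau) = J_{n_0} + \varphi(A_{n_0}) < \infty$.

Part \ref{it:An}. We may take $(a_n,b_n) = (\ell(t),V(t))$. By \eqref{eq:A}, $A_n/a_n = \int T_n(y)(1-e^{-y})\lambda(y)\,dy$. For large $n$, \eqref{eq:incr} and \eqref{eq:farbound} give $|T_n(y)| \leq Ce^{-y}$ on $y \leq 0$. Also $T_n(y) \leq Ce^{y/2}$ on $y \geq 0$, because $\ell(\tau+1) \leq e^{1/2}\ell(\tau)$ eventually. By dominated convergence the integral tends to $\int y(1-e^{-y})\lambda(y)\,dy = 1$.

Part \ref{it:subexp}. If $j(\tau)=0$, then \eqref{eq:local} with $a = \ell(\tau)$ shows that $V$ is affine on $[\tau,\tau+1]$. So Condition \ref{cond}.\ref{it:non} provides arbitrarily large $\tau$ with $j(\tau)>0$. For such $\tau$ and $t \geq \tau+1$, \eqref{eq:local} and \eqref{eq:EJ} give
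$$J_n = \EE(V_{M_n}/A_n) \geq j(\tau)\lambda(\tau-t) = j(\tau)\, ne^{-\tau}\exp(-ne^{-\tau}).$$
Choose $\tau$ with $e^{-\tau}<c'$.
\end{proof}

The following is the key estimate. It is a relative bound, and holds however small $\EE(T_n)$ is.

\begin{lemma} \label{lem:key}
Assume Condition \ref{cond}, and take an admissible norming with $b_n = V(t)$. For each $L \geq 1$ and all sufficiently large $n$,
$$ \int_{|y|>L} \chi(u_n)\,d\mu \leq \frac{C}{L}\,\EE(T_n).$$
\end{lemma}
\begin{proof}
We drop the index $n$, write $\EE = \EE(T)$, and may assume that $\EE<\infty$. Note that $T(0) = 0$.

\emph{Step 1: the upper tail.} For $y \geq 1$ put $z = T(y)/y$, so that $u(y) = y(z-1)$. We claim that $\chi(u(y)) \leq Ce^y\varphi(z)$. If $z<1/2$, then $\chi(u) \leq e^y$ and $\varphi(z) \geq \varphi(1/2)$. If $1/2 \leq z \leq 2$, then $\chi(u) \leq \frac12 u^2 e^{y/2} \leq 2y^2e^{y/2}\varphi(z)$. If $z>2$, then $\chi(u) \leq u \leq 4y\varphi(z)$. This proves the claim.

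Jensen's inequality gives $y\varphi(z) \leq \Phi_T([0,y))$. Since $\mu(dy) \leq e^{-2y}dy$,
$$ \int_{y>L}\chi(u)\,d\mu \leq \frac{C}{L}\int_0^\infty e^{-y}\,\Phi_T([0,y))\,dy = \frac{C}{L}\int_{[0,\infty)} e^{-y}\,\Phi_T(dy) \leq \frac{C}{L}\,\EE.$$

\emph{Step 2: a truncated Hardy inequality.} (For the quadratic part of this step, compare \cite{muckenhoupt}.) Write $du = p\,dy + \nu$, where $p = (T'-1)\ind\{T' \leq 2\}$ and $\nu \geq 0$. By \eqref{eq:elem}, both $\int p^2\lambda$ and $\int \lambda\,d\nu$ are at most $4\EE$. For $y<0$ put $P_1(y) = \int_y^0 |p|$ and $P_2(y) = \nu([y,0))$, so that $|u| \leq P_1+P_2$. Fix $\delta = 1/(4L)$. By considering which of $P_1$ and $P_2$ is larger, we obtain
$$\min(|u|,\delta)^2 \leq 4P_1^2 + 2\delta P_2 .$$
Let $x = e^{-y}$ and $\wt{p}(z) = p(-\log z)$, so that $\int_1^\infty \wt{p}(z)^2e^{-z}dz \leq 4\EE$. By Cauchy--Schwarz,
$$ P_1(y)^2 \leq \int_1^x \frac{e^{z/2}}{z^2}\,dz \int_1^x \wt{p}(z)^2e^{-z/2}dz \leq \frac{Ce^{x/2}}{x^2}\int_1^x \wt{p}(z)^2e^{-z/2}dz.$$
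Multiplying by $m(y) = (1+x)e^{-x}$ gives $m(y)P_1(y)^2 \leq Ce^{y}\EE$. Integrating instead against $xe^{-x}dx$ over $x>e^L$, and exchanging the integrals, gives $\int_{y<-L}P_1^2\,d\mu \leq Ce^{-L}\EE$. Next, $m$ is increasing and $m \leq 2\lambda$ on $(-\infty,0)$, so both $m(y)P_2(y)$ and $\int_{y<0}P_2\,d\mu$ are at most $\int_{(-\infty,0)} m\,d\nu \leq 8\EE$. Therefore
\begin{equation} \label{eq:hardy}
\int_{y<-L}\min(|u|,\delta)^2\,d\mu + \sup_{y<-L} m(y)\min(|u(y)|,\delta)^2 \leq \frac{C}{L}\,\EE.
\end{equation}

\emph{Step 3: removing the truncation.} Choose $t_0$ as in \eqref{eq:incr} for this $\delta$. Since $\EE \geq J_n$, parts \ref{it:farR} and \ref{it:subexp} of Lemma \ref{lem:far} show that the range $y \leq t_0-t$ contributes $o(\EE)$. Where $|u| \leq \delta$ we have $\chi(u) \leq u^2$, so \eqref{eq:hardy} applies. It remains to bound the integral over
$$S = \{ y \in [t_0-t,0] : |u(y)|>\delta \}.$$

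Suppose $S$ is not empty, and let $s = \sup S$. Since $u_n \to 0$ locally uniformly, for large $n$ we have $s<-L$ and $16e^{s} \leq \delta$. By left-continuity $|u(s)| \geq \delta$, so \eqref{eq:hardy} gives
\begin{equation} \label{eq:exit}
\delta^2 m(s) \leq C\EE/L.
\end{equation}
On the other hand $|u| \leq \delta$ on $(s,0]$. Put $w = \ell(t+s)/a_n$. The first bound in \eqref{eq:incr} gives $|u(s)| \leq \delta + \delta w$, and so
$$w = 1 + u(s+1) - u(s) \leq 1+2\delta+\delta w.$$
As $\delta \leq 1/4$, we obtain $w \leq 2$ and $|u(s)| \leq 3\delta$.

For $y = s-h \in [t_0-t,s]$ put $z = e^{-y}-e^{-s} = e^{-s}(e^h-1)$. The second bound in \eqref{eq:incr} gives
$$ |u(y)| \leq 3\delta + \max\big(h,\,T(s)-T(y)\big) \leq 5\delta + 16(e^h-1) \leq \delta(5+z).$$
In the variable $z$, the density of $\mu$ is at most $m(s)(1+z)e^{-z}$. Hence by \eqref{eq:elem}
$$ \int_S \chi(u)\,d\mu \leq \delta^2m(s)\int_0^\infty (5+z)^2e^{(5+z)/4}(1+z)e^{-z}dz = C\delta^2 m(s),$$
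and \eqref{eq:exit} completes the proof.
\end{proof}

\section{Laguerre expansion and the order of the relative entropy} \label{sec:main}

For small smooth $u$, the right side of \eqref{eq:identity} is close to $\frac12\int (u')^2\lambda + \frac12\int u^2d\mu$. We first study this quadratic form. Let $\HH$ be the space of locally absolutely continuous $v$ with $\int (v')^2\lambda<\infty$. Writing $y$ also for the identity function, set
$$ B(v) := \int (v')^2\lambda + \var_\mu(v), \qquad \Psi(v) := \min_{\alpha \in \re} B(v+\alpha y).$$
We write $B(\cdot,\cdot)$ for the associated bilinear form.

\begin{definition}
Let $\rho = 1.567\ldots$ be the root in $(1,2)$ of
\begin{equation} \label{eq:rho}
\sum_{k=1}^\infty \frac{1}{k(k-\rho)} = 0,
\end{equation}
and let $\kappa := 1+1/\rho = 1.638\ldots$
\end{definition}

The root exists and is unique because the sum increases from $-\infty$ to $\infty$ on $(1,2)$.

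\begin{lemma} \label{lem:laguerre}
Let $v \in \HH$.
\begin{enumerate}
\item \label{it:poincare} $\var_\mu(v) \leq \int (v')^2\lambda$. If $v(0)=0$, then $\int v^2d\mu \leq C\int (v')^2\lambda$.
\item \label{it:kappa} $\Psi(v) \leq \kappa\int (v')^2\lambda$. Equality holds for some non-constant $v_* \in \HH$ with $\int v_*'\lambda = 0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the following facts from \cite[Chapter V]{szego}. The Laguerre polynomials $L_k = L_k^{(1)}$ are orthogonal for $xe^{-x}dx$, with squared norms $k+1$. For $k \geq 1$, the polynomials $-L_k' = L^{(2)}_{k-1} = L_0+\dots+L_{k-1}$ form a complete orthogonal system for $x^2e^{-x}dx$, with squared norms $k(k+1)$.

In the variable $x = e^{-y}$ we have $\int (v')^2\lambda = \int (dv/dx)^2x^2e^{-x}dx$. Expanding $dv/dx$ and integrating, we find that $v = c_0 + \sum_{k \geq 1}c_kL_k$ in $L^2(\mu)$, with
$$ \int (v')^2\lambda = \sum_{k \geq 1}k(k+1)c_k^2, \qquad \var_\mu(v) = \sum_{k \geq 1}(k+1)c_k^2, \qquad B(v) = \sum_{k \geq 1}(k+1)^2c_k^2 .$$
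This gives the variance bound. If $v(0)=0$, then $v^2 \leq C\int (v')^2\lambda$ on $[0,1]$ by Cauchy--Schwarz. Together with the variance bound this controls the mean of $v$, and part \ref{it:poincare} follows.

Since $\int L_{k-1}^{(2)}(x)\,xe^{-x}dx = 1$, the function $y = -\log x$ has coefficients $1/(k(k+1))$. In particular $\int v'\lambda = \sum_{k \geq 1} c_k$. Let $w = v+\alpha y$ have coefficients $w_k$, and put $z_k = (k+1)w_k/k$. Then $B(w) = \sum k^2z_k^2$, and $w$ attains the minimum in $\Psi(v)$ exactly when $B(w,y) = \sum z_k = 0$. For this $w$, Cauchy--Schwarz and \eqref{eq:rho} give
$$ z_1^2 = \Big(\sum_{k \geq 2}z_k\Big)^2 \leq \frac{1}{\rho-1}\sum_{k \geq 2}k(k-\rho)z_k^2 .$$
This rearranges to $\rho\sum kz_k^2 \leq \sum k^2z_k^2$, that is, to $\sum k(k+1)z_k^2 \leq \kappa B(w)$. Therefore
$$ B(w) = B(w,v) = \sum_{k \geq 1}k(k+1)z_kc_k \leq \left(\kappa B(w)\int (v')^2\lambda\right)^{1/2},$$
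which is the required inequality.

For equality take $c_k = 1/(k(k-\rho))$. These coefficients define an element of $\HH$, and sum to zero. With $\alpha = 1/\rho$ we find $z_k = \kappa c_k$. So this $w$ is the minimizer, and $B(w) = \kappa\sum k(k+1)c_k^2$.
\end{proof}

Assume Condition \ref{cond}. By Lemma \ref{lem:far}, $J_n>0$ for large $n$, and the norming $(A_n,V(t))$ is admissible. We measure other normings against this one by setting
\begin{equation} \label{eq:ab}
\alpha_n := \frac{A_n}{a_n}-1, \qquad \beta_n := \frac{V(t)-b_n}{a_n}, \qquad U_n(y) := \frac{V(t+y)-V(t)}{A_n}-y.
\end{equation}
A norming is admissible exactly when $\alpha_n,\beta_n \to 0$. By Lemma \ref{lem:shift} and \eqref{eq:EJ},
\begin{equation} \label{eq:un}
u_n = (1+\alpha_n)U_n+\alpha_ny+\beta_n, \qquad \EE(T_n) = J_n+\varphi(1+\alpha_n).
\end{equation}
We say that a subsequence has \emph{profile} $v \in \HH$ if along it $J_n<\infty$ and $U_n/\sqrt{J_n} \to v$ locally uniformly, where $\int v'\lambda = 0$ and $\int (v')^2\lambda \leq 2$. Note that $v(0) = 0$. Since $U_n \to 0$, either $v=0$ or $J_n \to 0$ along the subsequence.

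\begin{proposition} \label{prop:expansion}
Assume Condition \ref{cond}.
\begin{enumerate}
\item \label{it:compact} Every subsequence on which $J_n<\infty$ has a further subsequence with a profile.
\item \label{it:quad} Along a subsequence with profile $v$, every admissible norming satisfies $D(N_n\|Y) = (1+o(1))\,Q_n(\alpha_n,\beta_n)$, where
$$ Q_n(\alpha,\beta) := J_n+\frac{\alpha^2}{2}+\frac12\int\big(\sqrt{J_n}\,v+\alpha y+\beta\big)^2d\mu .$$
Moreover $Q_n(\alpha,\beta)/(J_n+\alpha^2+\beta^2)$ lies between two positive absolute constants.
\item \label{it:ratio} Along such a subsequence, $\Delta_n/J_n \to q(v) := 1+\frac12\big(\Psi(v)-\int (v')^2\lambda\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part \ref{it:compact}. A subsequence on which $J_n$ is bounded away from zero has profile $0$, so suppose that $J_n \to 0$. Use the norming $(A_n,V(t))$, for which $\EE(T_n) = J_n$ and $\int\lambda\,dU_n = 0$. Write $dU_n = p_n\,dy+\nu_n$, where $p_n = U_n'\ind\{|U_n'| \leq J_n^{1/4}\}$. Since $\varphi(1+p) \sim p^2/2$ as $p \to 0$, and by \eqref{eq:elem},
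$$ \int p_n^2\lambda \leq (2+o(1))J_n, \qquad \int\lambda\,d|\nu_n| \leq 4J_n^{3/4} = o\big(\sqrt{J_n}\big).$$
Along a further subsequence, $p_n/\sqrt{J_n}$ converges weakly in $L^2(\lambda)$ to some $p$, which satisfies $\int p^2\lambda \leq 2$ and $\int p\lambda=0$. The primitives $\int_0^y p_n/\sqrt{J_n}$ are locally equicontinuous, so they converge locally uniformly to $v(y) = \int_0^yp$. By the bound on $\nu_n$, so does $U_n/\sqrt{J_n}$.

Part \ref{it:quad}. By Lemma \ref{lem:laguerre}, $\int v^2d\mu \leq C$. Hence the $L^2(\mu)$ norm of $\sqrt{J_n}\,v+\alpha y+\beta$ differs from $|\beta|$ by at most $C(\sqrt{J_n}+|\alpha|)$. This gives the bounds on $Q_n$.

Put $\varepsilon_n^2 = J_n+\alpha_n^2+\beta_n^2$ and $g_n = \sqrt{J_n}\,v+\alpha_ny+\beta_n$. By \eqref{eq:identity} and \eqref{eq:un}, it is enough to show that
\begin{equation} \label{eq:goal}
\int\chi(u_n)\,d\mu = \frac12\int g_n^2\,d\mu+o(\varepsilon_n^2).
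\end{equation}
Fix $L \geq 1$. Uniformly on $[-L,L]$ we have $u_n \to 0$, $u_n = g_n+o(\varepsilon_n)$ and $g_n = O(\varepsilon_n)$. So $\chi(u_n) = g_n^2/2+o(\varepsilon_n^2)$ there.

For the tails, note that $\chi(w+\beta) \leq C(\chi(w)+\beta^2)$ when $|\beta| \leq 1$, as one sees by treating $|w| \leq 2$ and $|w|>2$ separately. The function $u_n-\beta_n$ corresponds to the admissible norming $(a_n,V(t))$, so Lemma \ref{lem:key} applies to it. For large $n$ this gives
$$ \int_{|y|>L}\big(\chi(u_n)+g_n^2\big)\,d\mu \leq C\varepsilon_n^2\left(\frac1L+\int_{|y|>L}(1+y^2+v^2)\,d\mu\right).$$
The bracket tends to zero as $L \to \infty$, which proves \eqref{eq:goal}.

Part \ref{it:ratio}. Since $\int v'\lambda=0$, we have $\int (v'+\alpha)^2\lambda = \int (v')^2\lambda+\alpha^2$. So the minimum of $Q_n$ is $q(v)J_n$. It is attained at $\sqrt{J_n}\,(\hat\alpha,\hat\beta)$, where $(\hat\alpha,\hat\beta)$ depends only on $v$ and vanishes if $v=0$. This point tends to zero, so part \ref{it:quad} gives $\limsup\Delta_n/J_n \leq q(v)$.

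If $v=0$ then $q(v)=1$, and Corollary \ref{cor:lower} gives the matching lower bound. Otherwise $J_n \to 0$, and hence $\Delta_n \to 0$. Choose normings with $D(N_n\|Y) \leq \Delta_n+J_n/n$. By Pinsker's inequality they are admissible along the subsequence, and off it we may use $(A_n,V(t))$. Part \ref{it:quad} then gives $\liminf\Delta_n/J_n \geq q(v)$.
\end{proof}

We can now prove the main result.

\begin{theorem} \label{thm:main}
Let $X$ have a density and satisfy Condition \ref{cond}.
\begin{enumerate}
\item \label{it:main1} The quantities in \eqref{eq:defs} satisfy
$$ J_n \leq \Delta_n \leq (\kappa+o(1))\,J_n .$$
\item \label{it:main2} There is an absolute constant $C$ such that, for every admissible norming and all sufficiently large $n$,
$$ C^{-1}\big(J_n+\alpha_n^2+\beta_n^2\big) \leq D(N_n\|Y) \leq C\big(J_n+\alpha_n^2+\beta_n^2\big),$$
where $\alpha_n$ and $\beta_n$ are given by \eqref{eq:ab}.
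\end{enumerate}
The constants $1$ and $\kappa$ are optimal: there is a smooth positive density satisfying Condition \ref{cond} for which $J_n \to 0$, $\liminf\Delta_n/J_n = 1$ and $\limsup\Delta_n/J_n = \kappa$.
\end{theorem}
\begin{proof}
The lower bound in part \ref{it:main1} is Corollary \ref{cor:lower}, and if $J_n = \infty$ then all the quantities being compared are infinite. For any profile $v$, Lemma \ref{lem:laguerre} gives
$$q(v) \leq 1+\frac{\kappa-1}{2}\int (v')^2\lambda \leq \kappa.$$
So by Proposition \ref{prop:expansion}, both parts hold along every subsequence with a profile, with constants that do not depend on the profile. If either part failed along some subsequence, Proposition \ref{prop:expansion}.\ref{it:compact} would therefore give a contradiction.

For optimality, normalize the function $v_*$ of Lemma \ref{lem:laguerre} so that $v_*(0)=0$ and $\int (v_*')^2\lambda=2$. Choose smooth compactly supported $p_1,p_2,\ldots$ with $\int p_i\lambda=0$ and $\int p_i^2\lambda=2$, such that in $L^2(\lambda)$ we have $p_{2i} \to v_*'$ strongly and $p_{2i+1} \to 0$ weakly. Choose $\delta_i>0$ with $\delta_i\sup|p_i| \leq 2^{-i}$.

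Next choose integers $n_1<n_2<\cdots$ so that the sets $S_i = \log n_i+\operatorname{supp}p_i$ are disjoint, $S_i \subset [i,\infty)$, and
$$ \pr(Y+\log n_i \in S_k) \leq 2^{-k}\delta_i^3 \qquad (k \neq i).$$
This can be done inductively, since each step imposes finitely many constraints, all of which hold once the new integer is large enough. Let $X = V(Y)$, where $V(0)=0$ and
$$ V'(\tau) = 1+\sum_{i \geq 1}\delta_i\,p_i(\tau-\log n_i).$$
Then $\frac12 \leq V' \leq \frac32$ and $V'(\tau) \to 1$ as $\tau \to \infty$, but $V$ is not eventually affine. So Condition \ref{cond} holds, and $J_n \leq \EE(V_{M_n}) \to 0$.

At $n=n_i$ we have $A_n = 1+O(\delta_i^3)$ and $\EE(V_{M_n}) \sim \delta_i^2$, so that $J_n \sim \delta_i^2$. Also $U_n(y)/\delta_i = \int_0^yp_i+o(1)$ locally uniformly. Hence the even indices have profile $v_*$, and the odd indices have profile $0$. Since $q(v_*) = \kappa$ and $q(0)=1$, Proposition \ref{prop:expansion}.\ref{it:ratio} completes the proof.
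\end{proof}

\section{von Mises conditions and rates of convergence} \label{sec:rates}

Theorem \ref{thm:main} reduces questions about rates to the local quantity $j$ of \eqref{eq:j}. We call $\omega:[0,\infty) \to (0,\infty)$ a \emph{rate function} if it is non-increasing and $\omega(\tau) \leq K\omega(\tau+1)$ for some constant $K$ and all $\tau$. Thus $\omega(\log n)$ can be $n^{-p}$ or $(1+\log n)^{-p}$, for any $p \geq 0$.

\begin{theorem} \label{thm:rates}
Let $X$ be any random variable with a density, and let $\omega$ be a rate function.
\begin{enumerate}
\item \label{it:rate1} $\Delta_n = o(\omega(\log n))$ if and only if $\Delta_{n_0}<\infty$ for some $n_0$ and $j(\tau) = o(\omega(\tau))$ as $\tau \to \infty$. If $\omega(\tau) \to 0$, the same equivalence holds with $O$ in place of $o$.
\item \label{it:rate2} $\Delta_n = O(e^{-cn})$ for some $c>0$ if and only if $\Delta_{n_0}<\infty$ for some $n_0$ and $F$ agrees with a Gumbel distribution function on a half-line $[x_1,\infty)$.
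\end{enumerate}
\end{theorem}
\begin{proof}
Each side of each equivalence implies that some $\Delta_{n_0}$ is finite, so we assume this. By Corollary \ref{cor:lower}, $J_{n_0}<\infty$ and Condition \ref{cond}.\ref{it:exp} holds.

We start with part \ref{it:rate2}. If $\Delta_n = O(e^{-cn})$, then Condition \ref{cond}.\ref{it:doa} holds by Pinsker's inequality, and Lemma \ref{lem:far}.\ref{it:subexp} shows that Condition \ref{cond}.\ref{it:non} fails. Conversely, suppose that $V(\tau) = a\tau+b$ for $\tau>t_0$. With the norming $(a,at+b)$, both $u_n$ and $\Phi_{T_n}$ vanish on $y>t_0-t$. So \eqref{eq:identity} is exponentially small, by parts \ref{it:farR} and \ref{it:farE} of Lemma \ref{lem:far}.

For necessity in part \ref{it:rate1}, take $\tau \geq 0$ and $n = \lceil e^\tau\rceil$, so that $\tau \leq t \leq \tau+1$. Then $\omega(t) \leq \omega(\tau)$, and by \eqref{eq:local}
\begin{equation} \label{eq:necessary}
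\Delta_n \geq J_n = \EE(V_{M_n}/A_n) \geq j(\tau)\min_{[-1,1]}\lambda .
\end{equation}

For sufficiency, note that $j(\tau) \to 0$ in both the $o$ and the $O$ case. Now $j(\tau)$ is the relative entropy from Lebesgue measure on $[\tau,\tau+1)$ to the probability measure $dV/\ell(\tau)$ on that interval. So Pinsker's inequality gives
\begin{equation} \label{eq:pinsker}
|V(\tau+y)-V(\tau)-y\ell(\tau)| \leq \ell(\tau)\sqrt{j(\tau)} \qquad (0 \leq y \leq 1).
\end{equation}
Use this to estimate $V(\tau+1)-V(\tau+\frac12)$ in terms of both $\ell(\tau)$ and $\ell(\tau+\frac12)$, and then repeat half a unit further on. For large $\tau$ we obtain
\begin{equation} \label{eq:overlap}
\left|\log\frac{\ell(\tau+1)}{\ell(\tau)}\right| \leq C\sup_{\tau' \geq \tau}\sqrt{j(\tau')} \leq \frac12 .
\end{equation}
Together, \eqref{eq:pinsker} and \eqref{eq:overlap} imply \eqref{eq:pi}, so the norming $(\ell(t),V(t))$ is admissible.

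Suppose that \eqref{eq:overlap} and $j(\tau) \leq R\,\omega(\tau)$ both hold for $\tau \geq t_0 \geq 0$, and let $t \geq t_0$. For an integer $k$ with $t+k \geq t_0$, put $x_k = \log(\ell(t+k)/\ell(t))$ and $k^- = \max(-k,0)$. By \eqref{eq:overlap}, $|x_k| \leq |k|/2$ and $x_k^2 \leq Ck^2K^{k^-}R\,\omega(t)$. Hence by \eqref{eq:elem} and \eqref{eq:local},
$$ \Phi_{T_n}\big([k,k+1)\big) = j(t+k)+\varphi(e^{x_k}) \leq C(1+k^2)e^{|k|/2}K^{k^-}R\,\omega(t).$$
We multiply by $\max_{[k,k+1]}\lambda$ and sum over $k$. This weight is at most $e^{-k}$ for $k \geq 0$, and is doubly exponentially small as $k \to -\infty$, so the sum converges. The remaining range lies in $y \leq t_0+1-t$, and is covered by Lemma \ref{lem:far}.\ref{it:farE}. For large $n$ we obtain
$$ J_n \leq \EE(T_n) \leq C_KR\,\omega(t)+e^{-cn},$$
where $C_K$ depends only on $K$. The last term is $o(\omega(t))$, since $\omega(t) \geq \omega(0)K^{-t-1}$. In the $o$ case, $R$ can be taken arbitrarily small. The conclusion now follows from Theorem \ref{thm:main} if Condition \ref{cond}.\ref{it:non} holds, and from part \ref{it:rate2} if it does not.
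\end{proof}

The case $\omega \equiv 1$ covers the setting of \cite{johnson}. The auxiliary function need not behave like a power, and the upper endpoint $x_0$ of the support may be finite or infinite. The moment assumption of \cite{johnson} is replaced by finiteness of some $\Delta_{n_0}$, which is necessary.

\begin{corollary} \label{cor:vonmises}
Suppose that $\Delta_{n_0}<\infty$ for some $n_0$, and that $j(\tau) \to 0$. Then admissible normings exist, and $D(N_n\|Y) \to 0$ for all of them. The condition on $j$ holds if $gf/(1-F) \to 1$ at $x_0$ for some positive, locally absolutely continuous $g$ with $g' \to 0$ at $x_0$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:rates}, $J_n \leq \Delta_n \to 0$. Under Condition \ref{cond}.\ref{it:non}, apply Theorem \ref{thm:main}.\ref{it:main2}. Otherwise $u_n$ is affine on $y>t_0-t$, with coefficients tending to zero, and the claim follows from \eqref{eq:identity}, Lemma \ref{lem:far} and dominated convergence.

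For the last statement, $f$ is positive near $x_0$, so $V$ is eventually locally absolutely continuous. Since $\lambda(\tau) \sim 1-\Lambda(\tau)$, \eqref{eq:chain} gives $V' \sim g(V)$, and so $(\log g(V))' = g'(V)V'/g(V) \to 0$, both outside a null set. Thus $V'(\tau+y)/g(V(\tau)) \to 1$ essentially uniformly for $0 \leq y \leq 1$, and $j(\tau) \to 0$.
\end{proof}

\begin{example}
Fix $p>0$ and let $X = V(Y)$, where $V(\tau) = \tau+\sum_{1 \leq k<\tau}k^{-p}$. The density vanishes on infinitely many intervals tending to infinity, so the hazard function condition in Corollary \ref{cor:vonmises} fails. However $\Delta_1<\infty$ by \eqref{eq:identity}, and $j(\tau) = \log(1+\lceil\tau\rceil^{-p})$ for $\tau>0$. By Theorem \ref{thm:rates} and \eqref{eq:necessary}, $\Delta_n$ is of exact order $(\log n)^{-p}$.
\end{example}

Under a second-order von Mises condition of the kind used in \cite{dehaan}, the whole sequence has a profile, and we can compute the leading constant. We write $\psi = \Gamma'/\Gamma$.

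\begin{theorem} \label{thm:constant}
Suppose that $\Delta_{n_0}<\infty$ for some $n_0$, and that for large $\tau$ the function $V$ is twice continuously differentiable, with $V'>0$ and $\eta := V''/V' \neq 0$. Suppose that, as $\tau \to \infty$, we have $\eta(\tau) \to 0$ and $\eta(\tau+y)/\eta(\tau) \to e^{-ry}$ for every $y$, where $r \geq 0$. Then
$$ \Delta_n \sim \tfrac12\, I(r)\,\eta(\log n)^2,$$
where $I(0) = 11\pi^4/360-6\zeta(3)^2/\pi^2 \approx 2.098$ and, for $r>0$,
$$ I(r) = \frac{(r+1)^2}{r^4}\left(\Gamma(2r+1)-\Gamma(r+1)^2\Big(1+\frac{6}{\pi^2}\big(\psi(r+1)+\gamma\big)^2\Big)\right).$$
\end{theorem}
\begin{proof}
Define $G_r$ by $G_r''(y) = e^{-ry}$ and $G_r(0) = G_r'(0) = 0$. By the uniform convergence theorem and Potter's bounds \cite[Theorems 1.5.2 and 1.5.6]{bingham}, $\eta(\tau+y)/\eta(\tau)$ converges locally uniformly, and is at most $2e^{-ry+|y|/8}$ once $\tau$ and $\tau+y$ are at least some $t_0$. In particular $|\eta(t)| \geq n^{-r-1}$ for large $n$. We may assume that $|\eta| \leq 1/8$ beyond $t_0$.

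Take the norming $(V'(t),V(t))$. For $y \geq t_0-t$ we have $\log T_n'(y) = \int_0^y\eta(t+z)\,dz$. Hence $\log T_n'/\eta(t) \to G_r'$ locally uniformly, and
$$ |\log T_n'(y)| \leq \min\left(\frac{|y|}{8},\; 2|\eta(t)|\,|y|\,e^{ry^-+|y|/8}\right).$$
So the norming is admissible. The rest of Condition \ref{cond} holds by Corollary \ref{cor:lower} and because $\eta \neq 0$. By Lemma \ref{lem:far}.\ref{it:farE} and the bound $dT_n \leq 2\,d\Phi_{T_n}+2\,dy$, the range $y \leq t_0-t$ makes an exponentially small contribution to $\EE(T_n)$ and to $\int\lambda\,dT_n$. On the remaining range we apply dominated convergence, using \eqref{eq:elem}, to obtain
$$ \frac{\EE(T_n)}{\eta(t)^2} \to \frac12\,\ep G_r'(Y)^2, \qquad \frac{A_n/V'(t)-1}{\eta(t)} \to \ep G_r'(Y).$$
By \eqref{eq:EJ}, $J_n \sim \frac12\sigma^2\eta(t)^2$, where $\sigma^2 = \var G_r'(Y)$. Since $\eta$ eventually has constant sign, the whole sequence has profile $v = \pm\sqrt2\,(G_r-y\,\ep G_r'(Y))/\sigma$. Here $\int (v')^2\lambda=2$, so $q(v) = \Psi(G_r)/\sigma^2$. Proposition \ref{prop:expansion}.\ref{it:ratio} now gives $\Delta_n \sim \frac12\Psi(G_r)\eta(t)^2$.

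It remains to show that $\Psi(G_r) = I(r)$. For $r>0$, the function $G_r$ differs from $w/r^2$ by an affine function, where $w = e^{-ry}$. Evaluating gamma integrals gives $B(y) = \pi^2/6$ and
$$ B(w) = (r+1)^2\big(\Gamma(2r+1)-\Gamma(r+1)^2\big), \qquad B(w,y) = -\Gamma(r+2)\big(\psi(r+1)+\gamma\big).$$
The formula follows from $\Psi(w) = B(w)-B(w,y)^2/B(y)$. Finally $B(G_r-G_0) \to 0$ as $r \to 0$, so $\Psi(G_0) = \lim_{r \to 0}I(r)$. The series $\log\Gamma(1+r) = -\gamma r+\sum_{k \geq 2}\zeta(k)(-r)^k/k$ shows that this limit is $\frac32\zeta(4)+\frac12\zeta(2)^2-\zeta(3)^2/\zeta(2) = I(0)$.
\end{proof}

\begin{example}
Suppose that $f$ is smooth and positive near $x_0$, and that $g = (1-F)/f$ satisfies $g' \to 0$. Differentiating \eqref{eq:chain} gives $\eta(\tau) = g'(V(\tau))+(\frac12+o(1))e^{-\tau}$. In each case below $\Delta_1<\infty$, and Theorem \ref{thm:constant} gives the asymptotics shown.
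$$
\begin{array}{l|c|c|c}
X & \eta(\tau) & r & \Delta_n \\ \hline
\mbox{exponential} & e^{-\tau}/2 & 1 & (1-6/\pi^2)/(2n^2) \\
\mbox{gamma, shape } p \neq 1 & -(p-1)/\tau^2 & 0 & I(0)(p-1)^2/(2\log^4n) \\
\mbox{Gaussian} & -1/(2\tau) & 0 & I(0)/(8\log^2n) \\
\mbox{standard lognormal} & 1/\sqrt{2\tau} & 0 & I(0)/(4\log n)
\end{array}
$$
For the Gaussian, the best value over all normings is thus about $0.262/\log^2n$. The classical norming gives $(\log\log n)^4/(512\log^2n)$ \cite[Theorem 1]{lei}.
\end{example}

We turn to the other two limits. For $\xi \neq 0$, the variable $\wt{Y} = \sgn(\xi)e^{\xi Y}$ is Fr\'echet if $\xi>0$ and Weibull if $\xi<0$, with index $1/|\xi|$. Let $\wt{X}$ have a density, let $\wt{M}_n$ be the maximum of $n$ copies, and put
$$\wt{\Delta}_n := \inf_{a>0}D\big(\wt{M}_n/a\,\|\,\wt{Y}\big).$$
This is infinite unless $\wt{X}$ has the sign of $\xi$ almost surely, so we assume that $\wt{X} = \sgn(\xi)e^{\xi X}$. In terms of this $X$, set
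$$ \wt{J}_n := \EE(V_{M_n}) = J_n+\varphi(A_n), \qquad \wt{\jmath}(\tau) := j(\tau)+\varphi(\ell(\tau)).$$
When $A_n<\infty$, the first of these is simply $A_n-H(M_n)+\gamma$.

\begin{corollary} \label{cor:other}
\mbox{ }
\begin{enumerate}
\item Suppose that $\wt{M}_n/a_n \to \wt{Y}$ in distribution for some $a_n>0$, and that $X$ satisfies Conditions \ref{cond}.\ref{it:exp} and \ref{cond}.\ref{it:non}. Then $\wt{J}_n \leq \wt{\Delta}_n \leq (2+o(1))\wt{J}_n$, and the constant $2$ is optimal.
\item Without those assumptions, Theorem \ref{thm:rates}.\ref{it:rate1} holds with $\wt{\Delta}$ and $\wt{\jmath}$ in place of $\Delta$ and $j$.
\end{enumerate}
\end{corollary}
\begin{proof}
Relative entropy is invariant under the increasing map $x \mapsto \sgn(\xi)e^{\xi x}$. So $\wt{\Delta}_n = \inf_bD(M_n-b\,\|\,Y)$, which is at least $\wt{J}_n$ by \eqref{eq:identity}.

In part 1, $X$ has an admissible norming with scale $1$. For it, $\alpha_n = A_n-1 \to 0$ and $\wt{J}_n \sim J_n+\alpha_n^2/2$. Along a subsequence with profile $v$, Lemma \ref{lem:laguerre}.\ref{it:poincare} gives
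$$ \min_\beta Q_n(\alpha_n,\beta) = J_n+\frac{\alpha_n^2}{2}+\frac12\var_\mu\big(\sqrt{J_n}\,v+\alpha_ny\big) \leq 2J_n+\alpha_n^2 .$$
The minimizing $\beta$ tends to zero, so the upper bound follows from Proposition \ref{prop:expansion}.

For optimality let $X$ be standard exponential, so that $\wt{X}$ is Pareto when $\xi>0$. Direct integration gives $\ep M_n = \sum_{k \leq n}1/k$ and
$$A_n = n\sum_{k>n}\frac{1}{k^2}, \qquad H(M_n) = 1+\ep M_n-\log n-\frac1n, \qquad \ep e^{-M_n} = \frac{1}{n+1}.$$
Hence $\wt{J}_n \sim 1/(4n^2)$, while $\wt{\Delta}_n = 1/n-\log(1+1/n) \sim 1/(2n^2)$.

In part 2 we have $\wt{\jmath}(\tau) = \Phi_V([\tau,\tau+1))$, so necessity follows as in \eqref{eq:necessary}. For sufficiency, $\Delta_{n_0} \leq \wt{\Delta}_{n_0}<\infty$, and $\wt{\jmath} \to 0$ forces $j \to 0$ and $\ell \to 1$. By Corollary \ref{cor:vonmises} and Lemma \ref{lem:doa}, the norming $(1,V(t))$ is admissible. If $\wt{\jmath} \leq R\,\omega$ eventually, then summing over unit intervals as in the proof of Theorem \ref{thm:rates} gives $\wt{J}_n \leq C_KR\,\omega(t)+e^{-cn}$. Under Condition \ref{cond}.\ref{it:non} we conclude by part 1. Otherwise $V$ is eventually affine with slope $1$, and the proof of Theorem \ref{thm:rates}.\ref{it:rate2} shows that $\wt{\Delta}_n$ is exponentially small.
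\end{proof}

Two questions remain. The $o(1)$ term in Theorem \ref{thm:main} comes from a compactness argument and depends on $X$, so an explicit bound for finite $n$ would be useful. Also, Corollary \ref{cor:other} keeps the finite endpoint of the limit law at the origin, and we have not determined how much can be gained in the Fr\'echet and Weibull cases by optimizing the centring as well.

\end{document}
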